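# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE MODIFIED CONSTRAINT SHIFTING HOMOTOPY METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Zhu, Yu and Yang that their homotopy has, with probability one, a smooth path leading to a Karush-Kuhn-Tucker point of a nonconvex program. The hypotheses are those used in their proof: $C^3$ data, bounded shifted feasible sets with strictly feasible points, positive linear independence, and the normal cone condition at every point of the starting feasible set. After the multipliers are rescaled, one inequality shows that the whole solution set is compact and has a single point at the starting level. This replaces the case analysis of the possible ends of the path. Two examples show that the normal cone condition cannot be restricted to points with an active inequality, and that the random perturbation cannot be omitted.

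*2020 Mathematics Subject Classification.* 90C30, 90C26, 65H20.

*Key words and phrases.* Homotopy method, nonconvex programming, normal cone condition, principal-agent model.

## 1. Introduction

This paper concerns the homotopy method that Zhu, Yu and Yang [1] proposed for designing piecewise linear contracts in the principal-agent model. The design problem is a nonconvex program. Their main result [1, Theorem 3.2] says that a smooth homotopy path almost always leads from the starting point to a solution of its Karush-Kuhn-Tucker (KKT) system.

Proofs of such results go back to Kellogg, Li and Yorke [2], Smale [3], and Chow, Mallet-Paret and Yorke [4]. Sard's theorem shows that the zeros of the homotopy form curves, and one must then determine where the curve through the starting point goes. Feng, Lin and Yu [5] did this for nonconvex programs under the normal cone condition, and Lin, Li and Yu [6] treated equality constraints. Shang and Yu [7] and Yang, Yu and Xu [8] let the constraints move with the homotopy parameter, and [1] allows more general shifts. Recently, Ogunleye, Yao, Zhang and Bui [9] studied a multiobjective version with fixed constraints and linearly independent active gradients.

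The proof in [1] begins with a uniqueness lemma for the starting system and a rank computation for the parameterized Sard theorem. It then lists five possible ends of the path. The case of unbounded multipliers is split according to the limit of the homotopy parameter $t$, and one subcase is split again.

We keep the classical framework but remove these cases. We write the equations in the multiplier $u=(1-t)y$ on the closed interval $0\le t\le1$. One inequality, (5) below, shows that their solution set is compact. At $t=1$ they form the KKT system for projecting the starting point onto the starting feasible set, and the normal cone condition leaves only the trivial solution. The path is therefore a half-line along which $t\to0$.

The ingredients have precedents. The products $(1-t)y$ occur in a limiting argument in [1]. Inequality (5) is a uniform form of Gauvin's observation [10] that the Mangasarian-Fromovitz condition bounds the multipliers. Fixing the starting point and varying only a perturbation $t(1-t)\xi$ is a known device; see, e.g., Li, Dang and Zhan [11]. Our contribution is to work with the single compact set of Lemma 3.1, which makes the uniqueness lemma and the case analysis unnecessary.

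Section 2 states the problem and the two textbook results that we use. Section 3 contains the proof. Section 4 gives two examples on the hypotheses, and Section 5 concludes.

## 2. The model

### 2.1. The nonconvex program

Let $\phi:R^n\to R$, $g:R^n\to R^l$ and $h:R^n\to R^m$. We consider

$$\min\ \phi(\theta)\quad\text{s.t.}\quad g(\theta)\le0,\quad h(\theta)=0,\tag{1}$$

whose KKT system is

$$\nabla\phi(\theta)+\nabla g(\theta)y+\nabla h(\theta)z=0,\quad Yg(\theta)=0,\quad h(\theta)=0,\quad y\ge0,\quad g(\theta)\le0.\tag{2}$$

Here $Y=\operatorname{diag}(y)$, vector inequalities are componentwise, and gradients are columns taken with respect to $\theta$.

In [1], $\theta$ consists of the agent's action and the slopes and intercepts of a contract with $m$ pieces, so that $n=2m+1$. There are $l=3$ inequalities, expressing participation and the bounds on the action. The equalities express continuity of the contract and the agent's first-order condition. Neither the proof in [1] nor ours uses this special form.

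### 2.2. Two classical results

Besides the implicit function theorem, we need the following facts. All manifolds below are subsets of Euclidean spaces.

**Lemma 2.1** (Sard [12]). *If $M$ is a $C^2$ manifold of dimension $n+1$ and $\Xi:M\to R^n$ is $C^2$, then almost every $\xi\in R^n$ is a regular value of $\Xi$. For such $\xi$, the set $\Xi^{-1}(\xi)$ is a possibly empty one-dimensional $C^2$ submanifold without boundary.*

**Lemma 2.2** (see [13, Chapter 5]). *A connected one-dimensional manifold with exactly one boundary point is homeomorphic to $[0,\infty)$.*

## 3. Convergence of the modified constraint shifting homotopy method

Let $\tilde g(\theta,t)\in R^l$ and $\tilde h(\theta,t)\in R^m$ be the shifted constraints. For $t\in[0,1]$, put

$$\Omega(t)=\{\theta:\tilde g(\theta,t)\le0,\ \tilde h(\theta,t)=0\},\qquad \Omega^0(t)=\{\theta\in\Omega(t):\tilde g(\theta,t)<0\}.$$

We omit the arguments $(\theta,t)$ when they are clear. For $\theta\in\Omega(t)$ and $u\ge0$, the equation $u^T\tilde g=0$ says that $u_i=0$ for every inactive constraint. The conditions of [1] can therefore be written as follows.

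**(A1)** The functions $\phi$, $\tilde g$ and $\tilde h$ are $C^3$.

**(A2)** $\tilde g(\cdot,0)=g$ and $\tilde h(\cdot,0)=h$.

**(A3)** Each $\Omega^0(t)$ is nonempty, and $\bigcup_{t\in[0,1]}\Omega(t)$ is bounded.

**(A4)** (Positive linear independence.) If $t\in[0,1]$, $\theta\in\Omega(t)$, $u\ge0$, $u^T\tilde g=0$ and $\nabla\tilde g\,u+\nabla\tilde h\,z=0$, then $(u,z)=0$.

**(A5)** (Normal cone condition.) If $\theta\in\Omega(1)$, $u\ge0$, $u^T\tilde g(\theta,1)=0$, and the point $\theta+\nabla\tilde g(\theta,1)u+\nabla\tilde h(\theta,1)z$ lies in $\Omega(1)$, then this point is $\theta$.

Taking $u=0$ in (A4) shows that $\nabla\tilde h$ has full column rank on $\Omega(t)$.

**Remark 1.** In [1], the smoothness of $\phi$ comes from the standing assumption on the density. Condition (A5) is printed there for $\theta\in\partial\Omega(1)$, defined as $\Omega(1)\setminus\Omega^0(1)$, but the proof of [1, Lemma 3.1] applies it at a point of $\Omega^0(1)$. We state it as it is used. This amounts to reading $\partial\Omega(1)$ as the boundary in $R^n$, which is all of $\Omega(1)$ when $m\ge1$. Example 1 shows that the narrower reading does not suffice for problem (1).

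Fix $\theta^0\in\Omega^0(1)$ and $\eta\in R^l$ with $\eta>0$. For $\xi\in R^n$ and $w=(\theta,y,z)$, the homotopy of [1] is

$$H(w,t)=\begin{pmatrix}(1-t)\nabla\tilde g\,y+\nabla\tilde h\,z+r(\theta,t)\\ Y\tilde g+t\eta\\ \tilde h\end{pmatrix},\tag{3}$$

where

$$r(\theta,t)=(1-t)\nabla\phi(\theta)+t(\theta-\theta^0)+t(1-t)\xi.$$

We study its zero set

$$S=\{(w,t):0<t\le1,\ \theta\in\Omega(t),\ H(w,t)=0\}.$$

On $S$, the second block of (3) forces $\tilde g<0$ and $y=\hat y(\theta,t)>0$, where $\hat y_i=-t\eta_i/\tilde g_i$. The starting point is $w^0=(\theta^0,y^0,0)$ with $y^0=\hat y(\theta^0,1)$. Clearly $(w^0,1)\in S$.

Let $Z$ be the set of all $(\theta,u,z,t)$ with $0\le t\le1$, $\theta\in\Omega(t)$, $u\ge0$ and

$$\nabla\tilde g\,u+\nabla\tilde h\,z=-r,\qquad -u_i\tilde g_i=t(1-t)\eta_i\quad(i=1,\dots,l).\tag{4}$$

The substitution $u=(1-t)y$ maps $S$ into $Z$.

**Lemma 3.1.** *Under (A1)–(A5), for every $\xi$, the set $Z$ is compact and its only point with $t=1$ is $(\theta^0,0,0,1)$.*

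*Proof.* By (A3), the set $K=\{(\theta,t):0\le t\le1,\ \theta\in\Omega(t)\}$ is compact. There is a constant $c>0$ such that

$$c\,\|(u,z)\|\le\|\nabla\tilde g\,u+\nabla\tilde h\,z\|-u^T\tilde g\qquad\text{for all }(\theta,t)\in K,\ u\ge0,\ z\in R^m.\tag{5}$$

Indeed, the right side is continuous and positively homogeneous in $(u,z)$, and by (A4) it is positive on the compact set where $\|(u,z)\|=1$.

On $Z$, the right side of (5) equals $\|r\|+t(1-t)\sum_i\eta_i$, which is bounded on $K$. Hence the closed set $Z$ is compact.

At $t=1$, (4) gives $\theta^0=\theta+\nabla\tilde g\,u+\nabla\tilde h\,z$ and $u^T\tilde g=0$, so $\theta=\theta^0$ by (A5). The right side of (5) is then zero, and so $(u,z)=0$. ∎

**Theorem 3.2.** *Assume (A1)–(A5), and fix any $\theta^0\in\Omega^0(1)$ and $\eta>0$. For almost every $\xi\in R^n$, the component $\Gamma$ of $S$ containing $(w^0,1)$ is a bounded, embedded $C^2$ curve that starts at $(w^0,1)$ and along which $t\to0$. It has a limit point $(w^*,0)$, and for every such limit point, $w^*$ solves the KKT system (2).*

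*Proof. Step 1: $S$ is a one-dimensional manifold with one boundary point.* Since $\nabla\tilde h$ has rank $m$ and $z$ is free, the set

$$M=\{(\theta,y,z,t):0<t<1,\ \theta\in\Omega^0(t),\ y=\hat y(\theta,t)\}$$

is a $C^3$ manifold of dimension $(n+1-m)+m=n+1$. Solving the first block of $H=0$ for $\xi$ gives $S\cap\{t<1\}=\Xi^{-1}(\xi)$, where $\Xi:M\to R^n$ is the $C^2$ map

$$\Xi=-\frac{(1-t)(\nabla\phi+\nabla\tilde g\,y)+\nabla\tilde h\,z+t(\theta-\theta^0)}{t(1-t)}.$$

By Lemma 2.1, almost every $\xi$ is a regular value of $\Xi$. Fix such a $\xi$. Then $S\cap\{t<1\}$ is a one-dimensional $C^2$ manifold without boundary.

By Lemma 3.1, the only remaining point of $S$ is $(w^0,1)$. After substituting $y=\hat y(\theta,t)$, the first and third blocks of $H$ at $t=1$ are $\theta-\theta^0+\nabla\tilde h\,z$ and $\tilde h$. Their Jacobian in $(\theta,z)$ at $(\theta^0,0)$ is

$$\begin{pmatrix}I&B\\B^T&0\end{pmatrix},\qquad B=\nabla\tilde h(\theta^0,1),$$

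with determinant $(-1)^m\det(B^TB)\ne0$. By the implicit function theorem, $S$ is near $(w^0,1)$ a $C^2$ graph over an interval $1-\delta<t\le1$.

*Step 2: $t\to0$ along $\Gamma$.* Let $0<\varepsilon<1$. On $Z\cap\{t\ge\varepsilon\}$ we have $\tilde g<0$, by (4) for $t<1$ and by Lemma 3.1 for $t=1$. Thus $u=(1-t)\hat y$ there, and replacing $u$ by $\hat y(\theta,t)$ maps this compact set continuously onto $S\cap\{t\ge\varepsilon\}$. Since $\Gamma$ is closed in $S$, the set $\Gamma\cap\{t\ge\varepsilon\}$ is compact. By Step 1 and Lemma 2.2, $\Gamma$ is homeomorphic to $[0,\infty)$, so it eventually stays outside this compact subset. Hence $t\to0$ along $\Gamma$.

Finally, $\Gamma$ is bounded, because its part with $t\ge1/2$ is compact, while on the rest $y=u/(1-t)\le2u$ with $(\theta,u,z,t)\in Z$. So it has a limit point $(w^*,0)$. At any such point, continuity gives $H(w^*,0)=0$, $y^*\ge0$ and $\tilde g(\theta^*,0)\le0$. By (A2), this is (2). ∎

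**Remark 2.** In [1], the vector $\xi$ is chosen at random and the conclusion is asserted for almost all starting points. This form follows from Theorem 3.2 by Fubini's theorem. To check measurability, note that being a critical point of $\Xi$ is a closed condition on $(\theta^0,\eta,\theta,z,t)$. The triples $(\theta^0,\eta,\xi)$ for which $\xi$ is a critical value therefore form a $\sigma$-compact set. One may use $y^0$ in place of $\eta$, since $\eta_i=-y_i^0\tilde g_i(\theta^0,1)$.

**Remark 3.** Since $\theta^0$ is never varied in the proof, the shifted constraints may depend on it, as they do in the computations of [1, Section 4]. Also, (A5) is used only when the point appearing in it is $\theta^0$. For fixed constraints, this weaker hypothesis is the reference-point cone avoidance condition of [9].

## 4. Examples on the hypotheses

The following examples are not needed for the proof. They show, for the general problem (1), that the form of (A5) and the random choice of $\xi$ both matter. In each, $n=2$, $l=m=1$, and $g,h$ are defined by (A2).

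**Example 1.** *It is not enough to impose (A5) on $\Omega(1)\setminus\Omega^0(1)$.*

Take $\tilde g=-1$ and $\tilde h=\|\theta\|^2-1$. The restricted condition is vacuous, while (A5) fails on the circle, as noted in [9]. We show that the conclusion can fail too.

Write $\theta=(\cos\alpha,\sin\alpha)$, and choose a smooth $\phi$ on $R^2$ that equals $-\alpha$ on the arc $-1\le\alpha\le\pi+1$. Then (A1)–(A4) hold. Let $\theta^0$ have angle $\alpha_0\in(-1,1)$, and let $\|\xi\|\le1/2$. On the arc, the inner product of the first block of $H=0$ with $\tau=(-\sin\alpha,\cos\alpha)^T$ gives

$$t\sin(\alpha-\alpha_0)=(1-t)(1-t\,\xi^T\tau)\ge\frac{1-t}{2}.$$

Hence every zero over the arc has $t\ge1/3$ and $\sin(\alpha-\alpha_0)\ge0$. A continuous path of zeros from $(w^0,1)$ therefore stays in $\alpha_0\le\alpha\le\alpha_0+\pi$ and never approaches $t=0$. This happens for every $\eta>0$ and a set of $(\theta^0,\xi)$ of positive measure.

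**Example 2.** *For $\xi=0$, the conclusion can fail for every $\theta^0$ and $\eta$.*

Choose a smooth $\chi$ with $\chi(t)=0$ for $t\le1/2$ and $\chi(1)=1$. Put

$$\tilde g=\max\{\|\theta\|^2-4,0\}^4-1,\qquad \tilde h=(1-\chi(t))(\theta_1-t)+\chi(t)\theta_2,$$

and choose a smooth $\phi$ with

$$\phi=\frac{\theta_2^4}{4}-\Big(\theta_1-\frac14\Big)^2\theta_2-\frac{\theta_1\theta_2^2}{2(1-\theta_1)}\qquad\text{for }\theta_1\le\frac34.$$

Each $\Omega(t)$ is a chord of the disc $\|\theta\|\le\sqrt5$ through the interior point $(t,0)$, and (A1)–(A5) hold. The chord $\Omega(1)$ is horizontal, so $\theta_2^0=0$.

A point of $S$ with $t\le1/2$ has $\theta=(t,s)$, and the second coordinate of the first block of $H=0$ becomes

$$s^3+y\,\frac{\partial\tilde g}{\partial\theta_2}=\Big(t-\frac14\Big)^2.$$

The second term on the left is a nonnegative multiple of $s$, so $0\le s<1$. Then $\|\theta\|<2$ and that term vanishes. Thus this part of $S$ lies over the cusp $s^3=(t-1/4)^2$, with $y$ and $z$ smooth functions of $(s,t)$.

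A $C^1$ path in $S$ from $t=1$ towards $t=0$ must pass through $t=1/4$. There $s'=0$, since $s$ has a minimum, and then $t'=0$, since $|t-1/4|=s^{3/2}$. The whole velocity vanishes, so no regular curve in $S$ joins the two levels.

## 5. Conclusions

Under (A1)–(A5), the convergence theorem of [1] reduces to two facts: (1) in the multiplier $u=(1-t)y$, the solution set is compact and has one point at $t=1$; (2) for $0<t<1$, the zeros of the homotopy form a level set of an explicit map, to which the ordinary Sard theorem applies. Together they give a bounded smooth path whose limit points at $t=0$ solve the KKT system, for every starting point in $\Omega^0(1)$ and almost every perturbation $\xi$. As in [1], the result concerns KKT points and does not assert global optimality.
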